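# The Mincut Formulation of PJR⁺ Is Optimal among Symmetric Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proportionality axiom PJR⁺ can be verified by mincut networks with $O(mnk)$ edges in total, for $n$ voters, $m$ candidates, and committee size $k$. For the stronger axiom $\alpha$-PJR⁺ with $\alpha<1$, the known networks have $O(mnk^2)$ edges. We prove that both bounds are optimal, up to a constant factor, among all symmetric (anonymous and neutral) linear programs. This holds for every fixed $\alpha$, all large $k$, and all $n\ge k$ and $m\ge 2k$, without any complexity assumption.

Both lower bounds survive approximation. For $\alpha<1$, the bound persists under a small constant-factor gap. For ordinary PJR⁺ and large $n/k$, a symmetric program needs $\Omega(mnk)$ inequalities even to detect underrepresented groups that are $(\frac12-\varepsilon)\sqrt k$ times as large as the axiom requires. At $(\frac12+\varepsilon)\sqrt k$, only $O(mn/\varepsilon)$ inequalities are needed.

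These bounds concern formulation size rather than running time. By choosing networks randomly and adaptively, we verify $\alpha$-PJR⁺ for every $\alpha$ and compute the exact PJR⁺ threshold in $O(m(nk)^{1+o(1)})$ time, with high probability.

## 1 Introduction

In an approval-based committee election, proportionality axioms specify how much representation a large group of like-minded voters may demand. Proportional justified representation (PJR) is one such axiom [Sánchez-Fernández et al., 2017], but checking it is coNP-complete [Aziz et al., 2018]. Its strengthening PJR⁺ [Aziz and Lee, 2021; Brill and Peters, 2023] can be checked in polynomial time. The variant $\alpha$-PJR⁺ multiplies the required group size by $\alpha$, and the largest $\alpha$ at which a committee fails is its *PJR⁺ threshold*.

Springham [2026] reduces verification to mincuts in voter–winner networks with $O(nk)$ edges. For $\alpha\ge1$, the reduction uses one network per unelected candidate and runs in $O(m(nk)^{1+o(1)})$ time. For $\alpha<1$, it also guesses a winner whom the violating group does not approve. This costs a further factor of $k$, which carries over to computing the threshold. We ask whether a better formulation could share work between candidates, or avoid guessing the winner.

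Two features of these networks suggest a model in which to answer the question. They form a linear program in the ballots, and that program is *symmetric*: it is unchanged by renaming voters, winners, or unelected candidates. We consider all symmetric linear programs, with arbitrary auxiliary variables and real coefficients. We require correct answers only on actual ballot profiles.

Lower bounds for symmetric linear programs go back to Yannakakis [1991]. His method of taking signed combinations of feasible points, which we also use, was developed by Kaibel et al. [2012], Braun and Pokutta [2012], and Pashkovich [2014]. The closest result to ours is due to Pokutta [2026], who shows that symmetric formulations of the spanning tree polytope need cubic size. These results concern programs that describe or approximate a given polytope, so a fractional point can refute a program. In our setting the signed combination must itself be an election. It must also handle three symmetric groups of unrelated sizes.

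Symmetric programs that need only be correct on $0/1$ inputs were studied by Atserias et al. [2021]. They relate such programs to counting logic, with a polynomial loss in size. We need exact exponents, so we argue directly, using a version of the construction of Cai et al. [1992] when $\alpha<1$.

We prove the following. In the first three items, $\alpha$ and $\varepsilon$ are fixed, $k$ is large, $n\ge k$, and $m\ge2k$.

- For $\alpha\ge1$, the smallest symmetric formulation of $\alpha$-PJR⁺ has size $\Theta(mnk)$. The lower bound holds even if the program need only reject committees that fail $\beta$-PJR⁺ for $\beta=\sqrt{\alpha k}/3$. If $n\ge k/\varepsilon$, it holds for $\beta=(\frac12-\varepsilon)\sqrt{\alpha k}$ (Theorem 5).
- For $0<\alpha<1$, the smallest symmetric formulation has size $\Theta(mnk^2)$, even under a small constant-factor gap depending on $\alpha$ (Theorem 7).
- For $\alpha\ge1$, the constant $\frac12$ is sharp: at $\beta=(\frac12+\varepsilon)\sqrt{\alpha k}$, size $O(mn/\varepsilon)$ suffices (Theorem 8).
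- Outside this model, the extra factor of $k$ can be removed from the running time. A randomised algorithm, adapting a technique of Li et al. [2021], computes the exact threshold in $O(m(nk)^{1+o(1)})$ time (Theorem 9). A further polynomial improvement without fast matrix multiplication would give one for detecting a simplicial vertex in a graph (Proposition 10).

## 2 Preliminaries

An election has a set $N$ of $n$ voters, a set $C$ of $m$ candidates, and ballots $A_i\subseteq C$. Let $N_c$ be the set of voters who approve $c$. We fix a committee $W$ of $k$ *winners*, with $1<k<m$, and call the members of $L=C\setminus W$ *losers*. The ballots are encoded by the *profile* $x\in\{0,1\}^{N\times C}$, where $x_{ic}=1$ if and only if $c\in A_i$.

**Definition 1 ($\alpha$-PJR⁺).** For $\alpha>0$, a *violation* consists of a loser $c$, a group $N'\subseteq N_c$, and a level $\ell\in\{1,\dots,k\}$ such that $|N'|\ge\alpha\ell n/k$ and $|W\cap\bigcup_{i\in N'}A_i|<\ell$. A profile *satisfies $\alpha$-PJR⁺* if it has no violation.

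Throughout, $q=\alpha n/k$. For $T\subseteq W$, put
$$\operatorname{cov}(T)=|\{i\in N:A_i\cap W\subseteq T\}|,\qquad \operatorname{cov}_c(T)=|\{i\in N_c:A_i\cap W\subseteq T\}|.$$
Taking $T$ to be the set of winners approved in a group shows that $c$ occurs in a violation exactly when
$$\operatorname{cov}_c(T)\ge q(|T|+1)\quad\text{for some }T\subsetneq W.\tag{1}$$

**Definition 2 (Formulations).** Fix $n,m,k$ and $\beta\ge\alpha$. Consider a finite system of linear equations and weak inequalities in $x$ and auxiliary variables $y$. It *accepts* a profile $x$ if $(x,y)$ is feasible for some real $y$. It is an *$(\alpha,\beta)$-formulation* if it accepts every profile that satisfies $\alpha$-PJR⁺ and no profile that fails $\beta$-PJR⁺. It is *exact* if $\beta=\alpha$. Its *size* is its number of inequalities.

An exact formulation is also an $(\alpha,\beta)$-formulation for every $\beta\ge\alpha$.

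**Definition 3 (Symmetry).** Let $\mathfrak S=\operatorname{Sym}(N)\times\operatorname{Sym}(L)\times\operatorname{Sym}(W)$ act on profiles by renaming. A system is *symmetric* if, for each $\pi\in\mathfrak S$, there is a permutation $\sigma$ of the auxiliary variables such that $(\pi,\sigma)$ permutes the equations and permutes the inequalities.

## 3 Symmetric formulations

This section first places the mincut networks in our model. It then gives a condition under which a small symmetric system cannot distinguish two profiles.

For a capacity $\Lambda>0$ and demands $d_i\in\{-1,0,1\}$, consider the flow constraints
$$0\le f_{iw}\le x_{iw},\qquad u_i\ge0,\qquad u_i+\sum_{w\in W}f_{iw}\ge d_i,\qquad \sum_{i\in N}f_{iw}\le\Lambda.\tag{2}$$
Let $U=\{i:d_i=1\}$. The max-flow min-cut theorem gives
$$\min\sum_i u_i=\max_{T\subseteq W}\bigl(|\{i\in U:A_i\cap W\subseteq T\}|-\Lambda|T|\bigr).\tag{3}$$
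This is the cut-value characterisation of Springham [2026], rescaled.

**Proposition 1 (The mincut formulation).** There is an exact symmetric formulation of size $O(mnk)$ for $\alpha\ge1$, and of size $O(mnk^2)$ for $0<\alpha<1$.

*Proof.* Take $\Lambda=q$. The right side of (3) has finitely many possible values, so there is an $\eta>0$ such that none lies in $(q-\eta,q)$. Add the inequality $\sum_iu_i\le q-\eta$ to (2). The resulting system is feasible exactly when the right side of (3) is less than $q$.

For $\alpha\ge1$, take one copy for each loser $c$, with $d_i=x_{ic}$. It is feasible exactly when (1) fails, because $q(k+1)>n$ makes $T=W$ irrelevant. For $\alpha<1$, take one copy for each loser $c$ and winner $w'$, with $d_i=x_{ic}-x_{iw'}$. It is feasible exactly when no $T\subseteq W\setminus\{w'\}$ satisfies the inequality in (1). Both constructions are symmetric. ∎

**Remark 2 (Scope of the model).** Consider any symmetric family of networks with capacities affine in $x$, which accepts when each mincut reaches an affine threshold. Its flow constraints form a symmetric system of size linear in the number of edges.

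Symmetric threshold circuits are also covered, with size linear in the number of wires. Suppose a gate tests $\sum_j a_j\xi_j\ge\theta$ on Boolean inputs $\xi_j$, and choose $\theta'<\theta$ at least as large as every failing sum. Impose
$$0\le\zeta_j\le y,\quad 0\le\xi_j-\zeta_j\le1-y,\quad \sum_ja_j\zeta_j\ge\theta y,\quad\sum_ja_j(\xi_j-\zeta_j)\le\theta'(1-y).$$
These standard disjunctive constraints force $\zeta_j=y\xi_j$, and then force $y$ to equal the gate's output.

For the lower bounds we use the following fact [Dixon and Mortimer, 1996, Theorem 5.2B; see also Yannakakis, 1991]. If $X$ is a sufficiently large finite set, every subgroup of $\operatorname{Sym}(X)$ of index less than $\binom{|X|}{4}$ contains the alternating group $\operatorname{Alt}(X\setminus P)$ for some $P$ with $|P|\le3$.

In the rest of this section, $e\in\{1,2\}$, $k$ is sufficiently large, $n\ge k$, and $m\ge2k$.

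**Lemma 3 (Subgroups of small index).** Let $H\le\mathfrak S$ have index less than $(m-k)nk^e/256$. Then $H$ contains $\operatorname{Alt}(L)$, or $\operatorname{Alt}(N)$, or
$$\operatorname{Alt}(N\setminus P)\times\operatorname{Alt}(L\setminus P)\times\operatorname{Alt}(W\setminus P)$$
for some $P\subseteq N\cup C$ with $|P|\le e+1$.

*Proof.* List $N$ and $L$ as $X_1,X_2$ with $|X_1|\ge|X_2|$, and put $X_3=W$. Write $n_j=|X_j|$. Let $\mathfrak S_j=\prod_{l\ge j}\operatorname{Sym}(X_l)$, let $I_j=[\mathfrak S_j:H\cap\mathfrak S_j]$, and put $I_4=1$.

Suppose that $I_j<\binom{n_j}{4}$. The index of $H\cap\operatorname{Sym}(X_j)$ in $\operatorname{Sym}(X_j)$ is at most $I_j$. Hence $H\supseteq\operatorname{Alt}(X_j\setminus P_j)$ for some set $P_j$ of size at most three. Sets with this property are closed under intersection, because the alternating groups on two large overlapping sets generate the alternating group on their union. Take $P_j$ to be the least such set, and let $p_j=|P_j|$.

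By conjugation, every element of $H$ preserves $P_j$. Thus $H\cap\mathfrak S_j$ lies in $\operatorname{Stab}(P_j)\times\mathfrak S_{j+1}$, where its index is at least $I_{j+1}$. It follows that
$$I_j\ge\binom{n_j}{p_j}I_{j+1}.\tag{4}$$

We have $I_1<(n_1/4)^4\le\binom{n_1}{4}$, so this argument applies to $j=1$. If $p_1=0$, we are done. Otherwise (4) gives $I_2<n_2k^e/256$, so it applies to $j=2$. If $p_2=0$, we are again done. Otherwise $I_3<k^e/256$, so it applies to $j=3$. We obtain $I_1\ge\prod_j\binom{n_j}{p_j}$.

Suppose $p_1+p_2+p_3\ge e+2$. Decrease the $p_j$ until their sum is $e+2$, keeping $p_1,p_2\ge1$. This does not increase the product, so
$$I_1\ge\prod_j(n_j/4)^{p_j}\ge n_1n_2k^e/256,$$
a contradiction. Hence $P=P_1\cup P_2\cup P_3$ has at most $e+1$ elements. ∎

Our examples are built from blocks of voters and candidates that can be renamed independently.

**Definition 4 (Blocks and local sets).** A *block system* is a family of disjoint sets, indexed by $V$, each contained in $N$, $L$, or $W$. Exactly one block, with index $o$, consists of losers. A finite group $Z_v$ of odd order acts on block $v$. The product $Z=\prod_vZ_v$ acts on $N\cup C$, fixing everything outside the blocks.

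A set $S\subseteq V$ is *$e$-local* if $o\notin S$, or $S$ contains no voter block, or $|S|\le e+1$.

The *marginal* on $S$ of a function $\lambda:Z\to\mathbb R$ is obtained by summing over the coordinates outside $S$.

**Lemma 4 (Transfer of feasibility).** Let $x^+$ and $x^-$ be profiles. Suppose that $\lambda:Z\to\mathbb R$ sums to $1$, has a nonnegative marginal on every $e$-local set, and satisfies
$$\sum_{g\in Z}\lambda(g)\,gx^+=x^-.$$
Then every symmetric system of size less than $(m-k)nk^e/256$ that accepts $x^+$ also accepts $x^-$.

*Proof.* Let $\mathfrak A$ be the group of pairs $(\pi,\sigma)$ that preserve the system. Take a feasible point $z=(x^+,y)$. By averaging, we may assume that $z$ is fixed by every pair in $\mathfrak A$ with $\pi=\mathrm{id}$. Then $(\pi,\sigma)z$ depends only on $\pi$, and we denote this feasible point by $\pi z$.

Put $z^*=\sum_g\lambda(g)\,gz$. Its profile is $x^-$, and it satisfies all equations because $\lambda$ sums to $1$.

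Consider an inequality $\psi\ge0$ of the system, where $\psi$ is affine. Its orbit under $\mathfrak A$ is no larger than the size of the system. The image $H\le\mathfrak S$ of its stabiliser therefore satisfies the hypothesis of Lemma 3. Moreover, $\psi(h\pi z)=\psi(\pi z)$ for all $h\in H$ and $\pi\in\mathfrak S$.

In the three cases of Lemma 3, let $S$ be, respectively, $V\setminus\{o\}$, the set of non-voter blocks, or the set of blocks meeting $P$. Then $S$ is $e$-local. Every element of $Z$ has odd order, so it acts as an even permutation on each of $N$, $L$, and $W$. Hence every element of $Z$ that is trivial in the coordinates $S$ acts as an element of $H$.

It follows that $\psi(gz)$ depends only on $(g_v)_{v\in S}$. Thus $\psi(z^*)$ is an average of nonnegative numbers under the marginal of $\lambda$ on $S$, and $\psi(z^*)\ge0$. ∎

It remains to find a proportional profile $x^+$ and a disproportional profile $x^-$ related in this way.

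## 4 Lower bounds for $\alpha$-PJR⁺

We use a different pair of profiles in each regime. For $\alpha\ge1$, the profiles differ in whether a loser's supporters share a winner. For $\alpha<1$, they differ in whether the supporters' ballots form a connected graph.

### 4.1 The case $\alpha\ge1$

**Theorem 5 (Lower bound for $\alpha\ge1$).** Fix $\alpha\ge1$ and $0<\varepsilon<\frac12$. Let $k$ be sufficiently large, $n\ge k$, and $m\ge2k$. Suppose that $\beta\le\sqrt{\alpha k}/3$, or that $n\ge k/\varepsilon$ and $\beta\le(\frac12-\varepsilon)\sqrt{\alpha k}$. Then every symmetric $(\alpha,\beta)$-formulation has size at least $(m-k)nk/256$.

*Proof.* Let $t=\lfloor q\rfloor$. Since $q\ge1$, we have $t>q/2$. Let $p$ be the largest odd integer with $p^2t\le n$. Then $3\le p\le k$ for large $k$.

Choose losers $c_a$ and winners $w_a$ for $a\in\mathbb Z_p$, and $t$ voters of each type $(j,a)\in\mathbb Z_p^2$. A voter of type $(j,a)$ has ballot
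$$\{c_a,w_{a+j}\}\ \text{ in }x^+,\qquad\qquad\{c_a,w_a\}\ \text{ in }x^-.$$
All other ballots are empty.

In $x^+$, we have $\operatorname{cov}_c(T)\le t|T|<q(|T|+1)$ for all $c$ and $T$, so $\alpha$-PJR⁺ holds. In $x^-$, we have $\operatorname{cov}_{c_0}(\{w_0\})=pt$. Thus $x^-$ fails $\beta$-PJR⁺ whenever $\beta\le kpt/(2n)$. Since $p>\sqrt{n/t}-2$,
$$\frac{kpt}{2n}\ge\frac12\sqrt{\alpha k}\,\sqrt{t/q}-\alpha.$$
We always have $t/q>\frac12$, and $t/q\ge1-\varepsilon$ if $n\ge k/\varepsilon$. For large $k$, this covers both ranges of $\beta$.

We now apply Lemma 4 with $e=1$. The chosen losers form block $o$, and the chosen winners form block $*$. For each $j$, the voters of types $(j,\cdot)$ form block $j$. On each block, $\mathbb Z_p$ acts by translating $a$. In $gx^+$, a voter of type $(j,a)$ approves
$$c_{a-g_j+g_o}\quad\text{and}\quad w_{a+j-g_j+g_*}.\tag{5}$$

Let $\upsilon$ be the uniform distribution on $Z$. Let $\mu_*$ be uniform on $\{g:g_j=g_*+j\text{ for all }j\}$, and let $\mu_j$ be uniform on $\{g:g_j=g_o\}$. Define
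$$\lambda=\mu_*+\sum_{j\in\mathbb Z_p}(\mu_j-\upsilon).$$
The marginal of $\mu_j-\upsilon$ vanishes on any set that omits $o$ or $j$. Hence $\lambda$ has the same marginals as $\mu_*$ on $V\setminus\{o\}$ and on $\{o,*\}$. On $\{o,j\}$, the marginal of $\mu_*$ is uniform, so $\lambda$ has the same marginal as $\mu_j$. Every $1$-local set is contained in one of these sets, so all the required marginals are nonnegative.

By (5), the losers approved in block $j$ depend only on $(g_j,g_o)$, and the corresponding marginal is supported on $g_j=g_o$. The approved winners depend only on $(g_j,g_*)$, and that marginal is supported on $g_j=g_*+j$. Therefore $\sum_g\lambda(g)\,gx^+=x^-$, entry by entry, and Lemma 4 gives the bound. ∎

### 4.2 The case $0<\alpha<1$

Here we must also defeat inequalities that refer to a loser, a voter, and a winner at once. We use a Cai–Fürer–Immerman construction over $\mathbb Z_3$.

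Let $F$ be the graph consisting of the cycle $1,2,\dots,6$ and a vertex $o$ adjacent to $1$, $3$, and $5$. Its vertices index the blocks: $1,3,5$ are voter blocks, and $2,4,6$ are winner blocks. For each vertex $v$, let
$$Z_v=\Bigl\{(z_u)_{u\sim v}:z_u\in\mathbb Z_3,\ \sum_{u\sim v} z_u=0\Bigr\}.$$
A *type* is a pair $(v,z)$ with $z\in Z_v$. There are $9$ loser types, $27$ voter types, and $9$ winner types. The group $Z_v$ acts on the types at $v$ by translation.

Put $\delta_{uv}=1$ on one fixed edge of $F$, and $\delta_{uv}=0$ on all others. For adjacent $u$ and $v$, the types $(u,z)$ and $(v,z')$ are *linked* if
$$z_v+z'_u+\delta_{uv}=0\ \text{ in }x^+,\qquad\qquad z_v+z'_u=0\ \text{ in }x^-.$$

Let $\gamma=(1-\alpha)/30$. The two profiles are defined as follows.

- There is one loser of each loser type. The other losers have no supporters.
- There are $\lfloor\gamma k\rfloor$ winners of each winner type. The remaining winners form a set $W_0$.
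- There are $\lfloor\frac32\alpha\gamma n\rfloor$ voters of each voter type. Each approves $W_0$ and all candidates of linked types.
- A further $\lfloor\alpha(1-\frac{47}{4}\gamma)n\rfloor$ voters approve $W_0$ and all nine typed losers. All other ballots are empty.

At most $\alpha(1+29\gamma)n\le\alpha(2-\alpha)n\le n$ ballots are nonempty, so there are enough voters.

**Lemma 6 (Separation of the profiles).** Fix $0<\alpha<1$. For sufficiently large $k$, $n\ge k$, and $m\ge2k$, the profile $x^+$ satisfies $\alpha$-PJR⁺, while $x^-$ fails $\alpha(1+\gamma/5)$-PJR⁺.

*Proof.* Fix a typed loser $c$. At each voter vertex, three types are linked to $c$. They form a perfect matching between the winner types at the two neighbouring vertices. Together, the three matchings form a $2$-regular graph $G_c$ on the nine winner types. Every cycle of $G_c$ has length divisible by three.

In $x^+$, a triangle in $G_c$ would select one type at every vertex of $F$, with all adjacent types linked. Adding the nine link equations would give $1=0$. So $G_c$ has no triangle and must be a $9$-cycle.

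In $x^-$, take $c=(o,0)$. For each $a\in\mathbb Z_3$, select at every cycle vertex of $F$ the type with coordinate $a$ towards its successor, $-a$ towards its predecessor, and $0$ towards $o$ where applicable. These selections give three disjoint triangles in $G_c$.

We now evaluate (1). If $W_0\not\subseteq T$, then $\operatorname{cov}_c(T)=0$. Removing a partly included winner type from $T$ does not change $\operatorname{cov}_c(T)$. We may therefore assume that $T$ consists of $W_0$ and $s\le8$ full types. If these types span $s'$ edges of $G_c$, then
$$\operatorname{cov}_c(T)-q(|T|+1)=\alpha\gamma n\left(\tfrac32s'-s-\tfrac{11}{4}\right)+O(n/k).\tag{6}$$
On a $9$-cycle, $s'\le\max\{0,s-1\}$, so the bracket is at most $-\frac14$. Thus $x^+$ has no violation for large $k$.

In $x^-$, two triangles give $s=s'=6$, and the bracket equals $\frac14$. For large $k$, (6) is then at least $\alpha\gamma n/5$. Since $q(|T|+1)\le\alpha n$, we obtain $\operatorname{cov}_c(T)\ge(1+\gamma/5)\,q(|T|+1)$. ∎

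To relate the profiles, we move the discrepancy $\delta$ to a part of $F$ that a given local set does not see. This follows the cops-and-robber analysis of such constructions [Dawar and Richerby, 2007].

**Theorem 7 (Lower bound for $0<\alpha<1$).** Fix $0<\alpha<1$. Let $k$ be sufficiently large, $n\ge k$, $m\ge2k$, and $\beta\le\alpha\bigl(1+\frac{1-\alpha}{150}\bigr)$. Then every symmetric $(\alpha,\beta)$-formulation has size at least $(m-k)nk^2/256$.

*Proof.* By Lemmas 4 and 6, it suffices to construct $\lambda$ for $e=2$.

*Local distributions.* For a vertex $r$ of $F$, let $\Omega_r$ be the set of assignments $(g_{v,u})_{v\sim u}$ over $\mathbb Z_3$ satisfying
$$g_{u,v}+g_{v,u}=\delta_{uv}\ \text{ for every edge }uv,\qquad\sum_{u\sim v}g_{v,u}=0\ \text{ for every }v\ne r.\tag{7}$$
In any such assignment, the sum at $r$ equals $1$. If $r'$ is adjacent to $r$, subtracting $1$ from $g_{r,r'}$ and adding $1$ to $g_{r',r}$ is therefore a bijection from $\Omega_r$ to $\Omega_{r'}$. When $r$ lies on the edge with $\delta=1$, the set $\Omega_r$ contains an assignment with a single nonzero entry. Hence every $\Omega_r$ is nonempty.

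If $r\notin S$, a uniform element of $\Omega_r$ induces a distribution on $\prod_{v\in S}Z_v$. By the bijections above, this distribution depends only on the component of $F-S$ containing $r$.

For a $2$-local set $S$, let $r(S)=o$ if $o\notin S$. Otherwise $S$ contains at most two voter vertices, and we let $r(S)$ be the smallest voter vertex outside $S$. Let $\mu_S$ be the distribution induced by $\Omega_{r(S)}$.

*Consistency.* Let $S\subsetneq S'$ be $2$-local. We check that $r(S)$ and $r(S')$ lie in the same component of $F-S$.

- If $o\notin S$, then $r(S)=o$, and $r(S')$ equals or is adjacent to $o$.
- If $o\in S$ and $S'$ contains no voter vertex, then $r(S)=r(S')=1$.
- Otherwise $o\in S$ and $|S|<|S'|\le3$. Then $F-S$ is a cycle or a path, so it is connected.

Thus $\mu_S$ is the marginal of $\mu_{S'}$.

*Extension.* Consistent distributions extend to a signed measure [Abramsky and Brandenburger, 2011]; we include the short argument. For a character $\chi$ of $Z$, let $S(\chi)$ be the set of blocks on which it depends. Define $\lambda$ by Fourier inversion from
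$$\sum_g\lambda(g)\chi(g)=\begin{cases}\mathbb E_{\mu_{S(\chi)}}[\chi]&\text{if }S(\chi)\text{ is }2\text{-local},\\0&\text{otherwise.}\end{cases}$$
Conjugate characters receive conjugate values, so $\lambda$ is real. The trivial character shows that it sums to $1$. Subsets of $2$-local sets are $2$-local. By consistency, the marginal of $\lambda$ on a $2$-local set $S$ has the same Fourier coefficients as $\mu_S$, and hence equals $\mu_S$.

*The resulting profile.* Consider the entry of $gx^+$ for a voter in block $u$ and a candidate in an adjacent block $v$. It depends only on $g_{u,v}+g_{v,u}$, and equals the entry of $x^-$ when this sum is $\delta_{uv}$. The set $\{u,v\}$ is $2$-local, and by (7) this equation always holds under $\mu_{\{u,v\}}$. All other entries are unaffected by $Z$ and agree in the two profiles. Therefore $\sum_g\lambda(g)\,gx^+=x^-$. ∎

Since $m-k\ge m/2$, Theorems 5 and 7 match Proposition 1 up to a constant factor. We next show that the approximation range in Theorem 5 is also best possible.

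## 5 A smaller formulation beyond the gap

The mincut formulation searches for a set $T$ separately for each loser. With a large enough gap, it suffices to compute a few sets of heavily loaded winners once, and to test every loser against those sets. The sets we use are members of the usual chain of parametric mincuts [Gallo et al., 1989].

**Theorem 8 (Sharpness of the gap).** Let $\alpha\ge1$, $0<\varepsilon<\frac12$, $k\ge4\alpha/\varepsilon^2$, and $\beta=(\frac12+\varepsilon)\sqrt{\alpha k}$. There is a symmetric $(\alpha,\beta)$-formulation of size $O(mn/\varepsilon)$.

*Proof.* Put $R=\sqrt{qn}$, so that $\beta n/k=(\frac12+\varepsilon)R$ and $q\le\varepsilon R/2$. Choose an irrational $\Delta\in(\varepsilon R/4,\varepsilon R/2)$ and let $J=\lceil8/\varepsilon\rceil$. Then $J\Delta\ge2R$. Define
$$\varphi_j=\max_{T\subseteq W}\bigl(\operatorname{cov}(T)-j\Delta|T|\bigr).$$
Since $\operatorname{cov}$ is supermodular, the maximisers are closed under union. For $j\ge1$ they all have the same size, because $\Delta$ is irrational. There is thus a unique maximiser $D_j$. Our formulation accepts exactly when
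$$\operatorname{cov}_c(D_j)\le q(|D_j|+1)\qquad\text{for all }c\in L\text{ and }1\le j\le J.\tag{8}$$

*The linear program.* For each $j$, take a copy of (2) with $\Lambda=j\Delta$ and all demands equal to $1$. Add variables $a_i,b_w\in[0,1]$ with
$$a_i\le b_w+1-x_{iw},\qquad\sum_iu_i=\sum_ia_i-j\Delta\sum_wb_w.$$
Writing $T_\theta=\{w:b_w>\theta\}$ and using (3), we have
$$\sum_ia_i-j\Delta\sum_wb_w\le\int_0^1\bigl(\operatorname{cov}(T_\theta)-j\Delta|T_\theta|\bigr)\,d\theta\le\varphi_j\le\sum_iu_i.$$
Equality throughout is attainable. It forces $b$ to be the indicator of $D_j$, and $a_i$ to indicate whether $A_i\cap W\subseteq D_j$. Condition (8) is therefore expressed by
$$v_{ci}\ge0,\qquad v_{ci}\ge a_i+x_{ic}-1,\qquad\sum_iv_{ci}\le q\Bigl(1+\sum_wb_w\Bigr).$$
The system is symmetric and has size $O(J(nk+mn))=O(mn/\varepsilon)$.

*Completeness.* Suppose $\alpha$-PJR⁺ holds. Then (8) follows from (1) if $D_j\ne W$, and from $q(k+1)>n$ otherwise.

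*Soundness.* Suppose (8) holds. We have $\varphi_{j-1}\ge\varphi_j+\Delta|D_j|$, with $\varphi_0=n$ and $\varphi_J\ge0$. Hence $\Delta\sum_j|D_j|\le n$.

Fix $c\in L$ and $T\subseteq W$. Let $T_0=T$ and $T_j=T_{j-1}\cap D_j$, and put $y_j=\max\{0,\operatorname{cov}_c(T_j)-q\}$. By (8), $y_j\le q|D_j|$ for $j\ge1$, so
$$\Delta\sum_{j=1}^Jy_j\le qn=R^2.\tag{9}$$

Let $\rho_j=|T_{j-1}\setminus D_j|$ and $s_j=y_{j-1}-y_j\ge0$. A voter covered by $T_{j-1}$ but not by $T_j$ is covered by $T_{j-1}\cup D_j$ but not by $D_j$. By the optimality of $D_j$,
$$s_j\le\operatorname{cov}(T_{j-1}\cup D_j)-\operatorname{cov}(D_j)\le j\Delta\rho_j.$$
For every $\xi\ge0$, we have $(\xi+\Delta)\max\{0,1-\xi/(2R)\}\le R/2+\Delta$. Taking $\xi=(j-1)\Delta$ gives
$$s_j\le\rho_j\Bigl(\frac R2+\Delta\Bigr)+\frac{\Delta}{2R}(j-1)s_j.$$
Also $y_J\le\frac{\Delta}{2R}Jy_J$. We add these inequalities, using
$$\sum_js_j+y_J=y_0,\qquad\sum_j\rho_j\le|T|,\qquad\sum_j(j-1)s_j+Jy_J=\sum_{j=1}^Jy_j.$$
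Together with (9), this yields $y_0\le|T|(R/2+\Delta)+R/2$. Consequently,
$$\operatorname{cov}_c(T)<(|T|+1)\Bigl(\frac R2+\Delta+q\Bigr)\le(|T|+1)\frac{\beta n}{k},$$
so $\beta$-PJR⁺ holds. ∎

## 6 Running time

The preceding lower bounds apply to systems fixed before the ballots are read. This section considers algorithms without that restriction.

### 6.1 Computing the threshold without the extra factor

We adapt an idea that Li et al. [2021] use for vertex connectivity. If a violation omits many winners, a few random guesses will find one of them. If it omits few, those winners have nearly the same supporters, so each guess needs only a small network.

**Theorem 9 (Randomised verification and threshold).** For every $\alpha>0$, a randomised algorithm verifies $\alpha$-PJR⁺, returning a violation if one exists, in $O(m(nk)^{1+o(1)})$ time. The exact threshold can be computed within the same bound. In both cases the error probability is at most $1/(nk)$.

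*Proof.* Springham [2026] handles $\alpha\ge1$ and shows that $\alpha$ may be rounded so that $q=j/h$, with positive integers $j\le n$ and $h\le k$. The threshold is found by binary search over these values. It therefore suffices to verify one such $\alpha<1$ with error probability at most $(nk)^{-3}$. Note that $qk<n$.

Fix a loser $c$. Put $M_w=N_c\cap N_w$ and $M(S)=\bigcup_{w\in S}M_w$. Call a nonempty set $S\subseteq W$ *bad* if
$$|N_c|-|M(S)|\ge q(k-|S|+1).$$
This is (1) with $T=W\setminus S$. We search for a bad set as follows.

1. Group the winners into classes with equal $M_w$, and test each class.
2. For each power of two $\sigma<2k$ with $2q\sigma\ge1$, draw $\lceil6(k/\sigma)\ln(nk)\rceil$ independent uniform winners $w$. For each, form $K_w=\{w':|M_w\triangle M_{w'}|\le2q\sigma\}$. Find a set $S\subseteq K_w$ minimising $|M(S)\setminus M_w|-q|S|$, and test it.

Only bad sets are reported. Suppose that a bad set $S$ exists, with $|S|=s$, but step 1 finds none. Then no subset of a class is bad. In particular, $|N_c|-|M_w|<qk$ for all $w$, so
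$$|M(S)\setminus M_w|<q(s-1)\qquad\text{for every }w\in S.$$
Thus $|M_w\triangle M_{w'}|<2qs$ for all $w,w'\in S$. Since $S$ meets at least two classes, $2qs>1$.

Step 2 therefore considers a value $\sigma$ with $s\le\sigma<2s$. At that value it draws some $w\in S$, except with probability at most $(nk)^{-3}$. For this $w$, we have $S\subseteq K_w$. Every minimiser contains $w$, since adding $w$ lowers the objective by $q$. The minimiser's objective is at most that of $S$, so it is bad too.

For the running time, view each $M_w$ as a bit string. Name its dyadic substrings by sorting from the bottom up, so that equal substrings receive equal names [Karp et al., 1972]. This takes $O(nk\log(nk))$ time and identifies the classes. By descending only where names differ, we can list $M_w\triangle M_{w'}$, or find that it has more than $2q\sigma$ elements, in $O(q\sigma\log(nk))$ time.

Each minimisation is a closure problem [Picard, 1976], and hence one mincut in a network with $O(kq\sigma)$ edges. For each $\sigma$, the networks have $O(k^2q\log(nk))=O(nk\log(nk))$ edges in total. After scaling by $h$, their capacities are integers bounded by a polynomial in $nk$. Such a network with $b$ edges can be solved in $b^{1+o(1)}\log^{O(1)}(nk)$ time [van den Brand et al., 2023]. Summing over $\sigma$ and $c$ proves the bound. ∎

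### 6.2 Comparison with EJR⁺

The axiom $\alpha$-EJR⁺ asks whether some loser has at least $q\ell$ supporters who each approve fewer than $\ell$ winners, for some $\ell\le k$. It can be checked in $O(m(n+k))$ time by forming, for each loser, a histogram of its supporters' values $|A_i\cap W|$. The next reduction suggests that PJR⁺ has no comparably simple verifier. It is in the spirit of the reductions from triangle detection to dynamic matching [Abboud and Vassilevska Williams, 2014].

**Proposition 10 (Encoding triangles).** Fix a rational $\alpha>0$. Given a tripartite graph with parts $X,Y,I$ of size $\nu$, one can construct in $O(\nu^2)$ time an election with $n,m,k=\Theta(\nu)$ and $L=X$ such that a loser occurs in an $\alpha$-PJR⁺ violation exactly when it lies in no triangle.

*Proof.* Fix an integer $\kappa\ge\max\{3,4\alpha\}$ with $\kappa/\alpha$ integral. Let $k=\kappa\nu$ and $n=k/\alpha$, so that $q=1$. The winners are $Y$, a set $W_0$ of size $\nu$, and at least one further candidate. The further winners have no supporters. There are $3\nu+1\le n$ nonempty ballots.

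- Each $i\in I$ approves $W_0$ and its neighbours in $X\cup Y$.
- Another $\nu+1$ voters approve $W_0$. Each $c\in X$ is approved by exactly $\nu+1-\deg_I(c)$ of them.
- For each $y\in Y$, one voter approves $y$ and the non-neighbours of $y$ in $X$.

Let $Y_c$ be the set of non-neighbours of $c$ in $Y$. If $W_0\not\subseteq T$, then $\operatorname{cov}_c(T)\le|T|$. Otherwise
$$\operatorname{cov}_c(T)\le\nu+1+|T\cap Y_c|\le|T|+1.$$
Equality holds throughout exactly when $T\subseteq W_0\cup Y_c$ and $T$ covers every neighbour of $c$ in $I$. Such a set exists exactly when $c$ lies in no triangle, and it is then a proper subset of $W$. ∎

A vertex of a graph is *simplicial* if its neighbours form a clique. Take three copies $X,Y,I$ of the vertex set. Join $X$ to $Y$ and to $I$ by adjacency, and join distinct non-adjacent vertices between $Y$ and $I$. The simplicial vertices are then the members of $X$ in no triangle.

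For $0<\delta\le\frac13$, an $O((mnk)^{1-\delta})$-time verifier would therefore detect a simplicial vertex in $O(\nu^{3-3\delta})$ time. To our knowledge, all truly subcubic algorithms for that problem use fast matrix multiplication; see Kratsch and Spinrad [2006] and Nogler et al. [2026]. Listing all losers that occur in violations within this time would also detect triangles. A combinatorial algorithm doing so would refute the Boolean matrix multiplication conjecture [Vassilevska Williams and Williams, 2018].

## 7 Conclusion

For fixed $\alpha$, large $k$, $n\ge k$, and $m\ge2k$, the smallest symmetric formulation of $\alpha$-PJR⁺ has size $\Theta(mnk)$ when $\alpha\ge1$ and $\Theta(mnk^2)$ when $\alpha<1$. The mincut networks attain both bounds. For $\alpha\ge1$ and large $n/k$, approximation first permits an asymptotically smaller symmetric program at $\beta\approx\frac12\sqrt{\alpha k}$. Random, adaptively chosen networks remove the extra factor of $k$ from the running time.

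For $\alpha<1$, size $O(mnk)$ suffices once $\beta=1$, and we do not know the smallest such $\beta$. Our lower bounds also leave open the size of asymmetric and semidefinite formulations.

## References

A. Abboud and V. Vassilevska Williams. Popular conjectures imply strong lower bounds for dynamic problems. *FOCS*, 2014.

S. Abramsky and A. Brandenburger. The sheaf-theoretic structure of non-locality and contextuality. *New Journal of Physics*, 2011.

A. Atserias, A. Dawar, and J. Ochremiak. On the power of symmetric linear programs. *Journal of the ACM*, 2021.

H. Aziz, E. Elkind, S. Huang, M. Lackner, L. Sánchez-Fernández, and P. Skowron. On the complexity of extended and proportional justified representation. *AAAI*, 2018.

H. Aziz and B. E. Lee. Proportionally representative participatory budgeting with ordinal preferences. *AAAI*, 2021.

J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*, 2023.

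G. Braun and S. Pokutta. An algebraic approach to symmetric extended formulations. arXiv:1206.6318, 2012.

M. Brill and J. Peters. Robust and verifiable proportionality axioms for multiwinner voting. *EC*, 2023.

J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

A. Dawar and D. Richerby. The power of counting logics on restricted classes of finite structures. *CSL*, 2007.

J. D. Dixon and B. Mortimer. *Permutation Groups*. Springer, 1996.

G. Gallo, M. D. Grigoriadis, and R. E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing*, 1989.

V. Kaibel, K. Pashkovich, and D. O. Theis. Symmetry matters for sizes of extended formulations. *SIAM Journal on Discrete Mathematics*, 2012.

R. M. Karp, R. E. Miller, and A. L. Rosenberg. Rapid identification of repeated patterns in strings, trees and arrays. *STOC*, 1972.

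D. Kratsch and J. Spinrad. Between $O(nm)$ and $O(n^\alpha)$. *SIAM Journal on Computing*, 2006.

J. Li, D. Nanongkai, D. Panigrahi, T. Saranurak, and S. Yingchareonthawornchai. Vertex connectivity in poly-logarithmic max-flows. *STOC*, 2021.

J. Nogler, A. Totschnig, and V. Vassilevska Williams. Asteroidal triples and friends in (likely necessary) matrix multiplication time. arXiv:2610.22133, 2026.

K. Pashkovich. Tight lower bounds on the sizes of symmetric extensions of permutahedra and similar results. *Mathematics of Operations Research*, 2014.

J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 1976.

S. Pokutta. (Approximate) symmetric extension complexity of the spanning tree polytope. arXiv:2606.17017, 2026.

L. Sánchez-Fernández, E. Elkind, M. Lackner, N. Fernández, J. A. Fisteus, P. Basanta Val, and P. Skowron. Proportional justified representation. *AAAI*, 2017.

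D. Springham. Faster verification of PJR⁺ via mincuts. arXiv:2609.20579, 2026.

V. Vassilevska Williams and R. R. Williams. Subcubic equivalences between path, matrix, and triangle problems. *Journal of the ACM*, 2018.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 1991.
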